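# The Price of Sampling from the Language Model in Sequential Best-Arm Identification Is π/2

Claude

*Autonomous unpublished manuscript*

## Abstract

A P300 speller flashes candidate words and infers the intended one from noisy brain responses. Zhou, Hao, Kang, Lattimore and Li (2023) choose the flashes by sequential top-two Thompson sampling (STTS), with a language model as the prior. We ask how many more flashes STTS needs than the best speller with the same language model. For Gaussian rewards with a known gap, the answer is a factor π/2 at high confidence, up to an additive term that depends on neither the language model nor the vocabulary size. The factor is sharp at every noise level and for every top-two parameter $\beta$. If the baseline response is also known, the worst-case ratio of expected stopping times converges to $\max\{\pi/2,1/\beta\}$ as the error probability vanishes. Flashing the two most probable words, in place of two sampled ones, removes the factor π/2. The proofs rest on a conservation law that gives the search cost as an explicit sum over pairs of words. We also find the sharp constant for Thompson sampling under any pair of target and non-target reward distributions. It always lies between $\pi^2/8$ and $2$.

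## 1 Introduction

A brain-computer interface (BCI) speller lets a person type without moving. The user attends to one word while the system flashes candidates, and a classifier turns the EEG response to each flash into a score. Scores are higher on average for the intended word. Each flash takes time, so the number of flashes sets the typing speed.

Zhou et al. (2023) model each word as a best-arm identification task, with a language model supplying the prior of the best arm. Their simulations show large savings from this prior. Their fixed-confidence bound does not depend on it, because the bound keeps only the term of order $\log(1/\delta)$. They conjecture that the prior acts through a lower-order term. With a large vocabulary, that term can be most of the cost.

These results compare STTS with spellers that ignore the language model. We compare it with the speller that uses the language model best.

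**Contributions.** We make three contributions.

- We compute exactly the expected number of non-target flashes of Thompson sampling and of the optimal rule, for every prior. The sharp constant relating them is π/2 (Theorem 1).
- We show that the same two quantities govern the fixed-confidence cost of STTS and of the optimal speller, even with an unknown baseline (Theorem 2). With a known baseline, we obtain the optimal sample complexity up to a factor $1+o(1)$, uniformly over priors and vocabularies, and the exact worst-case ratio of STTS (Theorem 3).
- We determine the constant that replaces π/2 for arbitrary reward distributions (Theorem 4).

### 1.1 Related work

We discuss bandits first, then search problems and spellers.

Russo (2016) introduced top-two Thompson sampling and top-two probability sampling. Shang et al. (2020) proved fixed-confidence guarantees as $\delta\to0$ on a fixed instance, where the prior has no effect. Jourdan and Degenne (2023) gave non-asymptotic bounds for a prior-free variant. Sellke and Valiant (2026) proved that Thompson sampling makes at most twice as many expected suboptimal pulls as any policy, as conjectured by Guha and Munagala (2014). Their theorem holds at every horizon. It assumes independent arms, which excludes the speller prior, and it does not treat top-two rules or stopping.

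For bandits with exactly one good arm, optimality of the greedy rule is due to Feldman (1962) and Rodman (1978), and Keener (1985) gave explicit solutions for two arms. For identifying the good arm, Cohen and Zhao (2015) obtained first-order optimality with a fixed number of arms. Ernst et al. (2020) showed that following the leader need not be exactly optimal. Simchi et al. (2026) solved the continuous-time problem for uniform priors, with extensions to one-leader priors and to arbitrary priors on three arms. Theorem 3(b) is asymptotic, but it covers all priors and all numbers of arms at once.

The noiseless form of our π/2 inequality is the theorem of Chung et al. (1988) on move-to-front lists, proved with Hilbert's inequalities. Inverse-square extremal distributions go back to Gonnet et al. (1981). We borrow both ideas. The new ingredients are the reduction of noisy adaptive sampling to sums over pairs, the analysis of top-two rules and stopping, and the constant for general rewards.

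In the BCI literature, Speier et al. (2011) used language priors for classification, and Ma et al. (2021) used Thompson sampling to select stimuli.

## 2 Sequential best-arm identification

A sentence has $M$ words from a vocabulary $[J]$, where $J\ge2$. Each word is a task, and we drop the task index when discussing a single one. In round $t$ the agent flashes $A_t\in[J]$ and observes
$$R_t=\mu+\Delta\,\mathbb I\{A_t=A^*\}+\eta_t .$$
Here $A^*$ is the target and the $\eta_t$ are independent standard Gaussians.

Let $\mathcal F_t$ be the history after $t$ rounds, including any randomization used so far. Let $N_t(j)$ count the flashes of $j$, and let $W_t=t-N_t(A^*)$ count the non-target flashes. Write $q_t(i)=\mathbb P(A^*=i\mid\mathcal F_t)$, $\mathbb P_i=\mathbb P(\cdot\mid A^*=i)$ and $D=\Delta^2/2$.

A policy consists of a sampling rule, an almost surely finite stopping time $\tau$ and a decision $\psi$. It is *$\delta$-correct* if $\mathbb P_i(\psi\ne i)\le\delta$ for every $i$. Throughout, $\delta\in(0,1/2)$.

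### 2.1 Prior specification

The target of task $m$ has law $p=\rho(\cdot\mid A_1^*,\dots,A_{m-1}^*)$, where the language model $\rho$ has full support. The baseline $\mu\sim\mathcal N(0,\sigma_0^2)$ is drawn independently for each task. This is the speller prior of Zhou et al. (2023), with the gap $\Delta>0$ known, as in their theorem. We call the speller *calibrated* if $\sigma_0=0$.

## 3 Sequential top-two sampling

### 3.1 Sampling procedure

STTS draws a word from the posterior $q=q_t$, then redraws until it gets a different word. It flashes the first with probability $\beta$ and the second otherwise. Thus it flashes $i$ with probability
$$a_i=\beta q_i+(1-\beta)\sum_{k\ne i}\frac{q_kq_i}{1-q_k}.$$
The case $\beta=1$ is Thompson sampling.

We write STTP for top-two probability sampling (Russo, 2016) with the same prior. It flashes the most probable word with probability $\beta$, and the second most probable word otherwise.

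### 3.2 Stopping rule and decision rule

Our lower bounds hold for every $\delta$-correct stopping rule. For upper bounds, put $\Lambda_t(i)=q_t(i)/p_i$. We stop and output $i$ as soon as
$$\Lambda_t(j)\le\delta p_i\Lambda_t(i)\quad\text{for all }j\ne i. \tag{1}$$
A calibrated speller can instead stop and output $i$ as soon as
$$\sum_{u\le t:\,A_u=i}(\Delta R_u-D)\ge\log\frac1{\delta p_i}. \tag{2}$$
Under $\mathbb P_j$ with $j\ne i$, both $\Lambda_t(i)/\Lambda_t(j)$ and the exponential of the sum in (2) are mean-one martingales. Ville's inequality gives $\mathbb P_j(\psi=i)\le\delta p_i$. Each rule is therefore $\delta$-correct whenever it stops almost surely.

## 4 Theoretical results

Let $f_1$ and $f_0$ be the densities of $\mathcal N(\Delta,1)$ and $\mathcal N(0,1)$. Define
$$c(x,y)=\frac{2xy}{x+y},\qquad K(x,y)=\sum_{n\ge0}\int c\big(xf_1^{\otimes n},yf_0^{\otimes n}\big),\qquad S(p)=\sum_{i<j}K(p_i,p_j),$$
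where the $n=0$ term is $c(x,y)$. Define $K^*$ and $S^*$ in the same way from $c^*(x,y)=\min(x,y)$.

Let $G=\sum_{i,j}\min(p_i,p_j)\in[1,J]$. Then $(G+1)/2$ is the expected rank of the target under $p$, known as its guesswork (Massey, 1994). The geometric law maximizes entropy for a given mean, so the entropy satisfies $\mathbb H(p)\le1+\log G$. Appendix A shows that
$$(G-1)/2\le S^*(p)\le S(p)\le CG. \tag{3}$$
Constants $C$ may change from line to line. They depend on $\Delta,\sigma_0,\beta$, and **never on $J$, $p$, $M$ or $\delta$**. Finally, $p^{(n)}$ denotes the prior with weights proportional to $j^{-2}$ for $n<j\le n^2$.

We begin with the cost of search when sampling never stops.

**Theorem 1.** *Suppose the speller is calibrated.*

*(a) Thompson sampling satisfies $\mathbb E_iN_\infty(j)=K(p_i,p_j)/(2p_i)$ for $j\ne i$. Hence $\mathbb EW_\infty=S(p)$.*

*(b) The minimum of $\mathbb EW_\infty$ over all sampling rules is $S^*(p)$. It is attained by always flashing the most probable word.*

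*(c) For every $p$,*
$$S(p)\le\frac\pi2S^*(p)+0.3\Big(1+\frac4{\Delta^2}\Big).$$
*For every $\Delta$, we have $S^*(p^{(n)})\to\infty$ and $S(p^{(n)})/S^*(p^{(n)})\to\pi/2$.*

By (a), the expected number of flashes spent on a wrong word depends only on its prior odds against the target. The rest of the vocabulary has no effect on it.

We now turn to the fixed-confidence setting and allow an unknown baseline.

**Theorem 2.** *Let $\sigma_0\ge0$ and $\beta\in(0,1)$.*

*(a) STTS with rule (1) is $\delta$-correct, and*
$$\mathbb E\tau\le S(p)+C\big(\sqrt G\log(2G)+\log(1/\delta)\big).$$
*The same holds for STTP with $S^*$ in place of $S$.*

*(b) Every $\delta$-correct policy has $\mathbb E\tau\ge\mathbb EW_\tau\ge S^*(p)-C\delta^{1/4}G$. If it samples by STTS, with any $\beta\in(0,1]$, then $S^*$ can be replaced by $S$.*

For sentences we use the protocol of Zhou et al. (2023) in which the true word is revealed after each task. Their other protocol halts at the first error and uses no more flashes.

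**Corollary 1.** *Fix $\sigma_0\ge0$, $\beta\in(0,1)$ and $\varepsilon>0$. Let $T$ be the expected total number of flashes of STTS, using rule (1) at level $\delta/M$. Let $T'$ be that of any speller that handles the words in order and gets each sentence right with probability at least $1-\delta$. There are $\delta_\varepsilon>0$ and $C_\varepsilon$, independent of $\rho$, $J$ and $M$, such that for $\delta\le\delta_\varepsilon$,*
$$T\le\Big(\frac\pi2+\varepsilon\Big)T'+C_\varepsilon M\log\frac M\delta .$$
*No smaller number can replace $\pi/2$.*

For a calibrated speller we can remove the additive term. Let $T^*(p,\delta)$ be the infimum of $\mathbb E\tau$ over all $\delta$-correct policies. Let $T_\beta(p,\delta)$ be the infimum over those that sample by STTS.

**Theorem 3.** *Suppose the speller is calibrated and $\beta\in(0,1]$.*

*(a) STTS with rule (2) is $\delta$-correct, and*
$$\mathbb E\tau\le S(p)+\frac{\log(1/\delta)+\mathbb H(p)+2+D}{\beta D}.$$
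*The same holds for STTP with $S^*$ in place of $S$.*

*(b) As $\delta\to0$, uniformly in $J$ and $p$,*
$$T^*(p,\delta)=(1+o(1))\Big(S^*(p)+\frac{\log(1/\delta)}D\Big).$$

*(c)*
$$\lim_{\delta\to0}\ \sup_{J,p}\ \frac{T_\beta(p,\delta)}{T^*(p,\delta)}=\max\Big\{\frac\pi2,\frac1\beta\Big\}.$$

So for a calibrated speller, the usual choice $\beta=1/2$ has worst-case ratio $2$, and every $\beta\ge2/\pi$ has ratio $\pi/2$.

Classifier scores need not be Gaussian. Now let $f_1\ne f_0$ be any known densities of the target and non-target rewards, with respect to a common measure. Let $X,X_1,X_2,\dots$ be independent copies of $f_0(R)/f_1(R)$ with $R\sim f_1$. Let $e_0,e_1,\dots$ be further independent standard exponentials. With the empty product equal to $1$, define
$$\Upsilon=\sup_{n\ge0}X_1\cdots X_n,\qquad \zeta=\sum_{n\ge0}e_nX_1\cdots X_n,\qquad \Gamma=2\,\mathbb E(1-X\Upsilon)_+\left(\frac{\mathbb E\sqrt\zeta}{\mathbb E\sqrt\Upsilon}\right)^2 .$$

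**Theorem 4.** *Let $S(p)$ and $S^*(p)$ now denote $\mathbb EW_\infty$ for Thompson sampling and for the optimal rule. Then $S(p)\le\Gamma S^*(p)+C(f_0,f_1)$ for all $J$ and $p$. Along $p^{(n)}$, we have $S^*\to\infty$ and $S/S^*\to\Gamma$. Moreover,*
$$\pi^2/8\le\Gamma\le2,$$
*and binary rewards approach both endpoints.*

## 5 Speller examples

**More informative priors.** The functions $S$ and $S^*$ are symmetric and concave. They therefore do not increase when $p$ becomes more concentrated in the majorization order, or, on average, when the language model conditions on more context. Together with Theorem 2, this makes precise the prior effect conjectured by Zhou et al. (2023).

**The Markov prior.** Their synthetic experiments put mass $r$ on one word and spread the rest evenly. By homogeneity and (5) below,
$$S(p)=\tfrac12K(1,1)(1-r)(J-2)+O(J^{1/4}),$$
and likewise for $S^*$. With $1-r=1/\log J$, the entropy stays bounded while the cost has order $J/\log J$. Thus entropy does not control the cost.

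Relatedly, the entropy bound in their Theorem 1 needs a further factor depending on $J$. Under a uniform prior, $n$ flashes identify the target with probability at most $(n+1)/J$, by coupling with a run that has no target. We do not use that bound.

**A mismatched language model.** Suppose a calibrated Thompson sampler uses $p$ while the user draws words from $p'$. Theorem 1(a) gives
$$\mathbb EW_\infty=\tfrac12\sum_ip_i'\sum_{j\ne i}K(1,p_j/p_i).$$
The speller therefore scores a language model by a pairwise ranking loss.

## 6 Conclusion

Sampling flashes from the posterior costs a sharp factor π/2 in search time, and ranking the candidates removes this loss. Our results assume a known gap and one word per flash. The exact ratio in Theorem 3(c) also assumes a known baseline. We have not treated unknown gaps or flashes of groups of words.

## References

- Arista, J. and Rivero, V. (2015). Implicit renewal theory for exponential functionals of Lévy processes. arXiv:1510.01809.
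- Chung, F., Hajela, D. and Seymour, P. (1988). Self-organizing sequential search and Hilbert's inequalities. *J. Comput. Syst. Sci.* 36.
- Cohen, K. and Zhao, Q. (2015). Active hypothesis testing for anomaly detection. *IEEE Trans. Inf. Theory* 61.
- Ernst, P., Rogers, L. C. G. and Zhou, Q. (2020). When is it best to follow the leader? *Stoch. Process. Appl.* 130.
- Feldman, D. (1962). Contributions to the "two-armed bandit" problem. *Ann. Math. Statist.* 33.
- Gonnet, G., Munro, J. I. and Suwanda, H. (1981). Exegesis of self-organizing linear search. *SIAM J. Comput.* 10.
- Guha, S. and Munagala, K. (2014). Stochastic regret minimization via Thompson sampling. *COLT*.
- Jourdan, M. and Degenne, R. (2023). Non-asymptotic analysis of a UCB-based top two algorithm. *NeurIPS*.
- Kaufmann, E., Cappé, O. and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.
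- Keener, R. (1985). Further contributions to the "two-armed bandit" problem. *Ann. Statist.* 13.
- Lorden, G. (1970). On excess over the boundary. *Ann. Math. Statist.* 41.
- Ma, T., Huggins, J. and Kang, J. (2021). Adaptive sequence-based stimulus selection in an ERP-based brain-computer interface by Thompson sampling in a multi-armed bandit problem. *IEEE BIBM*.
- Massey, J. (1994). Guessing and entropy. *IEEE ISIT*.
- Rodman, L. (1978). On the many-armed bandit problem. *Ann. Probab.* 6.
- Russo, D. (2016). Simple Bayesian algorithms for best arm identification. *COLT*.
- Sellke, M. and Valiant, G. (2026). Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389.
- Shang, X., de Heide, R., Ménard, P., Kaufmann, E. and Valko, M. (2020). Fixed-confidence guarantees for Bayesian best-arm identification. *AISTATS*.
- Simchi, T. Y., Kochman, Y. and Sabag, O. (2026). Yes, follow the leader! On optimal Gaussian scanning. arXiv:2612.45534.
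- Speier, W., Arnold, C., Lu, J., Taira, R. and Pouratian, N. (2011). Natural language processing with dynamic classification improves P300 speller accuracy and bit rate. *J. Neural Eng.* 9.
- Zhou, X., Hao, B., Kang, J., Lattimore, T. and Li, L. (2023). Sequential best-arm identification with application to brain-computer interface. arXiv:2305.11908.

## Appendix A. Proof of Theorem 1

### A.1 Sums over pairs

For real $\xi$, write $s=\frac12+\mathrm i\xi$ and $z=s(1-s)=\frac14+\xi^2$. Say that a kernel $k$ has *symbol* $\hat k$ if $k(x,y)=\frac1{2\pi}\int\hat k(\xi)x^sy^{1-s}\,d\xi$. Since $1-s=\bar s$,
$$\sum_{i,j}k(p_i,p_j)=\frac1{2\pi}\int\hat k(\xi)\Big|\sum_jp_j^s\Big|^2d\xi. \tag{4}$$

Let $k_0(x,y)=\min(x,y)^{3/4}\max(x,y)^{1/4}$ and $u=\log(x/y)$. The kernels $c^*$, $c$ and $k_0$ equal $\sqrt{xy}$ times $e^{-|u|/2}$, $1/\cosh(u/2)$ and $e^{-|u|/4}$, respectively. Taking Fourier transforms gives
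$$\hat c^*=\frac1z,\qquad \hat c=\frac{2\pi}{\cosh\pi\xi}\le\frac\pi2\cdot\frac1z,\qquad \hat k_0=\frac{1/2}{1/16+\xi^2}\le\frac2z .$$
The first inequality follows from $\cosh\pi\xi\ge1+4\xi^2$, and it is an equality at $\xi=0$.

We have $\int f_1^vf_0^{1-v}=e^{-Dv(1-v)}$ for complex $v$. Summing a geometric series gives
$$\hat K=\frac{\hat c}{1-e^{-Dz}},\qquad \hat K^*=\frac{\hat c^*}{1-e^{-Dz}} .$$
Also $c^*\le c\le2x^{3/4}y^{1/4}$. The same integral with $v=3/4$, and (4) applied to $k_0$, give
$$K^*(x,y)\le K(x,y)\le Cx^{3/4}y^{1/4},\qquad \sum_{i,j}k_0(p_i,p_j)\le2G. \tag{5}$$
The reflection $r\mapsto\Delta-r$ exchanges $f_0$ and $f_1$, so $K$ and $K^*$ are symmetric. Now (3) follows from (5) and $K^*\ge c^*$.

**Lemma 1.** *If $\hat k$ is continuous and $z\hat k$ is bounded, then*
$$\sum_{i,j}k\big(p_i^{(n)},p_j^{(n)}\big)=\big(\hat k(0)/2+o(1)\big)\,n\log n .$$

*Proof.* Write $\sum_{n<j\le n^2}j^{-2s}=\int_n^{n^2}x^{-2s}dx+r_n(\xi)$. The integral has modulus $|\sin(\xi\log n)/\xi|$. The remainder is at most the total variation of $x^{-2s}$ on $[n,n^2]$, so $|r_n|\le2\sqrt z/n$. Trivially $|r_n|\le2\log n$ as well. Splitting at $|\xi|=n$ shows that $\int|r_n|^2/z\,d\xi\to0$.

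The Fejér kernel $\sin^2(\xi L)/(\pi L\xi^2)$ is an approximate identity as $L\to\infty$. The normalizing constant of $p^{(n)}$ is $\sum_{n<j\le n^2}j^{-2}\sim1/n$. Substitute into (4) and bound the cross term by Cauchy–Schwarz. ∎

*Proof of (c).* By (4) and homogeneity,
$$2S+K(1,1)\le\frac\pi2\big(2S^*+K^*(1,1)\big).$$
For a standard Gaussian $\eta$, we have $K^*(1,1)=\sum_{n\ge0}\mathbb P(|\eta|\ge\Delta\sqrt n/2)\le1+4/\Delta^2$. Since $K\ge K^*$ and $\pi/4-1/2<0.3$, the inequality follows. Lemma 1 gives the two limits. ∎

### A.2 A conservation law

Let $w_t(i)=\mathbb P(A^*=i\mid\mathcal F_t,\mu)$. This equals $q_t(i)$ in the calibrated case. Put $g_a(w)=\sum_{j\ne a}c(w_a,w_j)$, and define $g_a^*$ from $c^*$.

**Lemma 2.** *Fix any sampling rule and $i\ne j$. Given $\mathcal F_t$, $\mu$ and $A_{t+1}=a$, the expected one-round decrease of $K(w_t(i),w_t(j))$ is $c(w_t(i),w_t(j))$ if $a\in\{i,j\}$, and zero otherwise. Consequently, for every almost surely finite stopping time $\tau$,*
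$$\mathbb E\sum_{t<\tau}g_{A_{t+1}}(w_t)=S(p)-\mathbb ES(w_\tau). \tag{6}$$
*The same statements hold for the starred quantities.*

*Proof.* Let $(x,y)=(w_t(i),w_t(j))$. By homogeneity, the normalizing factor in Bayes' rule cancels against the predictive density. The expected new value is therefore
$$\int K\big(xf_{\mathbb I\{a=i\}},\,yf_{\mathbb I\{a=j\}}\big).$$
If $a\notin\{i,j\}$, this is $K(x,y)$. If $a=i$, it is the series for $K$ without its first term. The case $a=j$ follows by symmetry. Sum over pairs and stop at $\tau\wedge n$. Then let $n\to\infty$, using that $S$ is bounded on the simplex. ∎

*Proof of (a).* Thompson sampling flashes $i$ or $j$ with probability $q_t(i)+q_t(j)$. The expected decrease for this pair is therefore $2\mathbb E[q_t(i)q_t(j)]=2\mathbb P(A^*=i,A_{t+1}=j)$. Summing over $t<n$,
$$2p_i\,\mathbb E_iN_n(j)=K(p_i,p_j)-\mathbb EK(q_n(i),q_n(j)).$$
In particular $\mathbb E[q_n(i)q_n(j)]$ is summable, so it tends to zero. By (5), $K(x,y)\le C(xy)^{1/4}$ on $[0,1]^2$, so the last term vanishes as $n\to\infty$. ∎

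*Proof of (b).* We have $g_a^*(q)\le1-q_a$, with equality if $a$ is most probable. By (6), the greedy rule has $\mathbb EW_\infty\le S^*(p)$.

Conversely, if a rule has $\mathbb EW_\infty<\infty$, then $\mathbb E[1-\max_iq_n(i)]\to0$. As in (a), this gives $\mathbb ES^*(q_n)\to0$. Then (6) gives $\mathbb EW_\infty\ge S^*(p)$. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

For flash probabilities $a$ and posterior $q$, let $h=\sum_ia_iq_i$ be the probability of flashing the target. Let $d=\sum_ia_ig_i(q)$ for STTS, and $d=\sum_ia_ig_i^*(q)$ for STTP. Write $h_t,d_t$ for their values at $q_t$.

**Lemma 3.** *For both rules and all $\beta\in(0,1]$,*
$$1-h/\beta\le d\le1-h\qquad\text{and}\qquad \max_ia_i\le\max(\beta,1-\beta).$$

*Proof.* For STTP, each of the two most probable words has $g_i^*(q)=1-\max_kq_k$. Also $\beta\max_kq_k\le h\le\max_kq_k$. The claims follow.

For STTS, $a_i\le\beta q_i+(1-\beta)(1-q_i)$, which gives the last claim. Put $\gamma_i=g_i(q)+q_i=\sum_jc(q_i,q_j)$. Symmetrizing in $i$ and $j$ gives $\sum_iq_i\gamma_i=1$. Therefore
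$$d+h=\beta+(1-\beta)B,\qquad B=\sum_kq_k\frac{1-q_k\gamma_k}{1-q_k}=1-\operatorname{Cov}_{k\sim q}\Big(\frac{q_k}{1-q_k},\,\gamma_k\Big).$$
Both arguments of the covariance increase with $q_k$, so $B\le1$.

In the other direction, $\gamma_k\le2-q_k$ gives $1-q_k\gamma_k\ge(1-q_k)^2$. Hence $B\ge1-\sum_kq_k^2\ge1-h/\beta$. Substituting the two bounds on $B$ proves the lemma. ∎

### B.1 Lower bounds

The kernels are concave and $q_t=\mathbb E[w_t\mid\mathcal F_t,A_{t+1}]$. For any sampling rule, Jensen's inequality gives $\mathbb E[g^*_{A_{t+1}}(w_t)\mid\mathcal F_t]\le1-h_t$. For STTS, Lemma 3 gives the same bound for $g$. By (6),
$$\mathbb EW_\tau\ge S^*(p)-\mathbb ES^*(w_\tau),$$
and for STTS this also holds without stars.

Take $i\ne j$ with $p_i\le p_j$. Apply Hölder's inequality separately on $\{\psi=i\}$ and on its complement:
$$\mathbb E\big[w_\tau(i)^{3/4}w_\tau(j)^{1/4}\big]\le p_i^{3/4}(\delta p_j)^{1/4}+(\delta p_i)^{3/4}p_j^{1/4}\le2\delta^{1/4}k_0(p_i,p_j).$$
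By (5), $\mathbb ES^*(w_\tau)\le\mathbb ES(w_\tau)\le C\delta^{1/4}G$. This proves Theorem 2(b). ∎

### B.2 Upper bounds

We treat STTS. The proof for STTP is identical with stars added. Let $\lambda=\sigma_0^{-2}$, and read $1/(t+\lambda)$ as $0$ if $\sigma_0=0$.

**Step 1: a likelihood bound free of $J$.** Under $\mathbb P_i$ and given $\mathcal F_t$, the baseline is Gaussian with variance $1/(t+\lambda)$ and mean
$$\bar\mu_t(i)=\frac{\sum_{u\le t}R_u-\Delta N_t(i)}{t+\lambda}.$$
Given also $A_{t+1}$, the next reward is Gaussian with mean $\bar\mu_t(i)+\Delta\mathbb I\{A_{t+1}=i\}$ and variance $1+1/(t+\lambda)$.

Fix $i$. For $j\ne i$, let
$$V_t(j)=N_t(i)+N_t(j)-\frac{(N_t(i)-N_t(j))^2}{t+\lambda}.$$
With $x=\mathbb I\{A_{t+1}=i\}-\mathbb I\{A_{t+1}=j\}$, direct expansion gives
$$V_{t+1}(j)-V_t(j)=\frac{\big(x-(N_t(i)-N_t(j))/(t+\lambda)\big)^2}{1+1/(t+\lambda)} .$$
The Hellinger affinity of the predictive laws under $\mathbb P_i$ and $\mathbb P_j$ is thus $e^{-D(V_{t+1}(j)-V_t(j))/4}$. Hence
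$$L_t(j)=\big(\Lambda_t(j)/\Lambda_t(i)\big)^{1/2}e^{DV_t(j)/4}$$
is a mean-one $\mathbb P_i$-martingale.

List the words other than $i$ as $j_1,j_2,\dots$ in order of first flash, with unflashed words last. Put $Z_t=\sum_kk^{-2}L_t(j_k)$. All unflashed words have the same value of $L_t$, so updating the list once $A_{t+1}$ is chosen does not change $Z_t$. Hence $Z_t$ is a martingale with $1\le Z_0\le2$, and $Z=\sup_tZ_t$ satisfies $\mathbb P_i(Z\ge y)\le2/y$. At most $t$ words have been flashed by time $t$, so $L_t(j)\le(t+1)^2Z$ for all $j\ne i$.

Let $\kappa=\min(\beta,1-\beta)/4$ and $\mathcal E_t=\{\max_jN_t(j)\le(1-\kappa)t\}$. By Lemma 3, each flash differs from the previous one with conditional probability at least $4\kappa$. For every $j$, the number of such changes is at most $2(t-N_t(j))$. Azuma's inequality gives $\mathbb P(\mathcal E_t^c)\le Ce^{-t/C}$.

On $\mathcal E_t$ we have $V_t(j)\ge\kappa\max(N_t(i),N_t(j))$. Therefore, on $\mathcal E_t$ and for all $j\ne A^*$,
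$$\frac{\Lambda_t(j)}{\Lambda_t(A^*)}\le(t+1)^4Z^2\exp\Big(-\frac{\kappa D}2\max\big(N_t(j),N_t(A^*)\big)\Big). \tag{7}$$

**Step 2: the cost of not knowing $\mu$.** We claim that
$$\sum_{t\ge0}\mathbb Ed_t\le S(p)+C\sqrt G\log(2G). \tag{8}$$
If $\sigma_0=0$, this follows from (6). Otherwise let $\nu_j$ be the density of $\mu$ given $\mathcal F_t$ and $A^*=j$. Homogeneity and monotonicity of $c$ give
$$\mathbb E[c(w_t(a),w_t(j))\mid\mathcal F_t]=\int c\big(q_t(a)\nu_a,q_t(j)\nu_j\big)\ge c(q_t(a),q_t(j))\big(1-\mathrm{TV}(\nu_a,\nu_j)\big).$$
The total variation distance is zero at $t=0$. For $t\ge1$ it is at most $\Delta|N_t(a)-N_t(j)|/\sqrt t$.

Take $a=A_{t+1}$, sum over $j\ne a$, and set $\ell_t=24\log(2tG)/(\kappa D)$. The terms with $\max(N_t(a),N_t(j))\le\ell_t$ lose at most $\Delta\ell_tt^{-1/2}\,\mathbb Ed_t$ in expectation. Since $c\le2c^*$ and $A^*$ has conditional law $q_t$, the other terms lose at most
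$$2\,\mathbb E\Big[\min\Big(1,\frac{q_t(a)}{q_t(A^*)}\Big);\ a\ne A^*,\ \max(N_t(a),N_t(A^*))>\ell_t\Big].$$
By (7) and $\min(1,y)\le y^{1/4}$, this is at most
$$2\mathbb P(\mathcal E_t^c)+2(t+1)(2tG)^{-3}\,\mathbb E\big[Z^{1/2}p_{A^*}^{-1/4}\big]\le Ct^{-2}.$$
The last step uses $\mathbb E_iZ^{1/2}\le C$ and, with $p$ sorted decreasingly, $\sum_ip_i^{3/4}\le(\sum_iip_i)^{3/4}(\sum_ii^{-3})^{1/4}\le2G$.

Let $U_n=\sum_{t<n}\mathbb Ed_t$. By (6),
$$U_n\le S(p)+C+\sum_{1\le t<n}\Delta\ell_tt^{-1/2}\,\mathbb Ed_t .$$
Split the sum at $t=C_1G$, for a large constant $C_1$. Since $d_t\le1$, the early terms total at most $C\sqrt G\log(2G)$. The later coefficients are at most $\omega=\min\{1/2,\,C\log(2G)/\sqrt G\}$. Hence
$$U_n\le(1+2\omega)\big(S(p)+C\sqrt G\log(2G)\big),$$
and (8) follows from (3).

**Step 3: stopping.** Let $\tau_n=\tau\wedge n$ for $n\ge1$. Summing $1\le d_t+h_t/\beta$ over $t<\tau_n$ gives
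$$\mathbb E\tau_n\le\sum_{t\ge0}\mathbb Ed_t+\frac1\beta\,\mathbb EN_{\tau_n}(A^*). \tag{9}$$
At time $t=\tau_n-1\ge0$, condition (1) fails for $i=A^*$. If $\mathcal E_t$ holds, (7) gives
$$N_t(A^*)\le\frac2{\kappa D}\log\frac{\tau_n^4Z^2}{\delta p_{A^*}} .$$
Otherwise $N_t(A^*)\le\sum_uu\,\mathbb I(\mathcal E_u^c)$, which has mean at most $C$.

Now use (8), $\mathbb E\log Z\le C$, $\mathbb H(p)\le1+\log G$ and Jensen's inequality. They give
$$\mathbb E\tau_n\le F+C\log\mathbb E\tau_n,\qquad F=S(p)+C\big(\sqrt G\log(2G)+\log(1/\delta)\big).$$
This implies $\mathbb E\tau_n\le2F+C$, and then $\mathbb E\tau_n\le F+C\log(2F+C)$. By (3), the logarithm is absorbed by enlarging the constant in $F$. Letting $n\to\infty$ proves Theorem 2(a). ∎

### B.3 Sentences

Condition on the true first $m-1$ words. The competitor's earlier observations are then independent of the target and baseline of task $m$. Its $m$th stage is thus a randomized $\delta$-correct policy. By Theorem 2(b) and (3), this stage costs at least $(1-C\delta^{1/4})S^*(p)-C$.

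By Theorems 1(c) and 2(a) and by (3), STTS costs at most $(\pi/2+\varepsilon/2)S^*(p)+C_\varepsilon\log(M/\delta)$ on the same task. Choose $\delta_\varepsilon$ small, average over the prefix and sum over $m$.

For sharpness, take $M=1$ and $p=p^{(n)}$, with STTP as the competitor. Theorems 1(c) and 2 give $\liminf_nT/T'\ge\pi/2-C\delta^{1/4}$, and $T'\to\infty$ for small fixed $\delta$. ∎

## Appendix C. Proof of Theorem 3

*(a)* Along the flashes of the target, the sum in (2) is a random walk with $\mathcal N(D,2D)$ steps. The count $N_\tau(A^*)$ is at most its first passage time over $\log(1/(\delta p_{A^*}))$.

Lorden (1970) bounds the mean overshoot of a walk with positive drift by the second moment of a step divided by its mean. Here that bound is $2+D$. Wald's identity gives
$$D\,\mathbb EN_\tau(A^*)\le\log(1/\delta)+\mathbb H(p)+2+D .$$
Inequality (9) holds for any stopping rule and all $\beta\in(0,1]$. By (6), $\sum_t\mathbb Ed_t$ is at most $S(p)$ for STTS and $S^*(p)$ for STTP. This proves (a).

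*(b)* Consider a $\delta$-correct policy with $\mathbb E\tau<\infty$. The divergence between the stopped laws under $\mathbb P_i$ and $\mathbb P_j$ is $D\,\mathbb E_i[N_\tau(i)+N_\tau(j)]$. By data processing it is at least $\log(1/(2.4\delta))$ (Kaufmann et al., 2016, Lemma 1). Average uniformly over $j\ne i$, and then over $i\sim p$:
$$\mathbb EN_\tau(A^*)+\frac{\mathbb EW_\tau}{J-1}\ge\frac1D\log\frac1{2.4\delta}. \tag{10}$$
Add $(1-\frac1{J-1})\mathbb EW_\tau$ to both sides. Theorem 2(b) and $S^*\le CJ$ give
$$T^*(p,\delta)\ge S^*(p)+\frac{\log(1/\delta)}D-C\delta^{1/4}G-C .$$
Part (a), for STTP with $\beta=1$, gives the upper bound. The error terms are uniformly negligible because $G\le2S^*+1$ and $\mathbb H(p)\le1+\log G$.

*(c)* The upper bound follows from (a), (b) and Theorem 1(c).

For fixed $\delta$, apply Theorem 2(b) to STTS and part (a) to STTP along $p^{(n)}$. This shows that the supremum is at least $\pi/2-C\delta^{1/4}$.

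For the bound $1/\beta$, fix $J$ and $p$. STTS satisfies $h\le\beta+1-\sum_iq_i^2$ and $d\ge\beta(1-\sum_iq_i^2)$, so $h\le\beta+d/\beta$. By (6), $\mathbb EN_\tau(A^*)\le\beta\,\mathbb E\tau+S(p)/\beta$. Then (10) and (b) give
$$\liminf_{\delta\to0}\frac{T_\beta(p,\delta)}{T^*(p,\delta)}\ge\frac1{\beta+1/(J-1)} .$$
Since $J$ is arbitrary, (c) follows. ∎

## Appendix D. Proof of Theorem 4

For $v\in(0,1)$ we have $\mathbb EX^v<1$, so $\mathbb E\Upsilon^v$ and $\mathbb E\zeta^v$ are finite. The products $X_1\cdots X_n$ tend to zero, so they attain their supremum for a last time. This forces $\mathbb P(X\Upsilon<1)>0$, and hence $b=\mathbb E(1-X\Upsilon)_+>0$. With $e$ an independent standard exponential,
$$\Upsilon\overset d=\max(1,X\Upsilon),\qquad \zeta\overset d=e+X\zeta. \tag{11}$$

**Exact costs.** Let primes denote independent copies, and redefine
$$K(x,y)=2\,\mathbb E\min(x\zeta,y\zeta'),\qquad K^*(x,y)=b^{-1}\mathbb E\min(x\Upsilon,y\Upsilon').$$
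Both kernels are symmetric, homogeneous and at most $C\sqrt{xy}$. Consider a pair of words with posterior weights $(x,y)$. As in Lemma 2, flashing a third word leaves the expectation of either kernel $k$ unchanged. Flashing the first word changes it to $\int k(xf_1,yf_0)=\mathbb Ek(x,yX)$.

By (11), flashing the first word decreases $K^*$ in expectation by
$$b^{-1}\mathbb E\big[\min(x\Upsilon,y)-\min(x\Upsilon,yX\Upsilon');\ X\Upsilon'<1\big]\le y .$$
Equality holds when $x\ge y$, since $\Upsilon\ge1$. Summed over pairs, the decrease from flashing $a$ is at most $1-q_a$, with equality for a most probable word.

For $K$, use (11) and the identity $\mathbb E\min(e,u)=\mathbb P(e<u)$ for $u\ge0$. They show that flashing the first word decreases $K$ in expectation by $2y\,\mathbb P(y\zeta'<x\zeta)$. Thompson sampling flashes the two words with probabilities $x$ and $y$. Since $\zeta$ has no atoms, the expected decrease is $2xy$.

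The proofs of Theorem 1(a) and (b) now apply. They give $S=\sum_{i<j}K(p_i,p_j)$ and $S^*=\sum_{i<j}K^*(p_i,p_j)$.

**The sharp constant.** The symbols are
$$\hat K=\frac{2|\mathbb E\zeta^s|^2}z,\qquad \hat K^*=\frac{|\mathbb E\Upsilon^s|^2}{bz}.$$
We use two results as stated in Arista and Rivero (2015, Lemma 1 and Theorem 2). The first is due to Bertoin and Yor. The second refines a factorization of Pardo, Patie and Savov.

1. Let $\sigma$ be a possibly killed subordinator with Laplace exponent $\phi$, and let $I_\phi=\int_0^\infty e^{-\sigma_t}dt$. There is a variable $Q_\phi$, determined by the moments $\mathbb EQ_\phi^n=\prod_{k=1}^n\phi(k)$, such that the independent product $I_\phi Q_\phi$ is standard exponential.
2. Let $\chi$ be a Lévy process that is killed or drifts to $-\infty$. Let $\phi_+$ and $\phi_-$ be the Laplace exponents of its upward and downward ladder heights, in the Wiener–Hopf normalization. Then $\mathbb EQ_{\phi_+}^{-1}=1/\phi_+(0)$, and $\int_0^\infty e^{\chi_t}dt\overset d=e^{\sup\chi}\,I_{\phi_-}/Q_{\phi_+}$ with independent factors.

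Take $\chi$ to be the rate-one compound Poisson process with jumps $\log X$, killed when $X=0$. Then $\zeta\overset d=\Upsilon Y$, where $Y=I_{\phi_-}/Q_{\phi_+}$ is independent of $\Upsilon$. Since $|\mathbb EY^s|\le\mathbb E\sqrt Y$, we get $\hat K\le\Gamma\hat K^*$, with equality at $\xi=0$. The inequality and its sharpness follow from (4) and Lemma 1.

**The range.** As $v\uparrow1$, (11) and dominated convergence give
$$(1-\mathbb EX^v)\,\mathbb E\zeta^v=\mathbb E\big[(e+X\zeta)^v-(X\zeta)^v\big]\to1,$$
$$(1-\mathbb EX^v)\,\mathbb E\Upsilon^v=\mathbb E\big(1-(X\Upsilon)^v\big)_+\to b .$$
Hence $\mathbb EY=1/b$, and $\Gamma=2\alpha(Y)$ with $\alpha(Y)=(\mathbb E\sqrt Y)^2/\mathbb EY$. Since $\alpha\le1$, we have $\Gamma\le2$.

The functional $\alpha$ is multiplicative over independent products, and $\alpha(e)=\pi/4$. By the first cited result, every $I_\phi$ and every $Q_\phi$ has $\alpha\ge\pi/4$. It remains to show that $\alpha(1/Q_{\phi_+})\ge\pi/4$.

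The law of $\log\Upsilon$ is $\phi_+(0)$ times the potential measure of the upward ladder height. Finiteness of $\mathbb E\Upsilon^v$ for $v<1$ therefore implies that $\phi_+$ extends to $[-1,\infty)$ with $\phi_+(-1)\ge0$. So $\tilde\phi(v)=\phi_+(v-1)$ is the Laplace exponent of a possibly killed subordinator.

Reweight the law of $Q_{\phi_+}$ by the density $\phi_+(0)/Q_{\phi_+}$. The new law has moments $\prod_{k=1}^n\tilde\phi(k)$, so it is the law of $Q_{\tilde\phi}$. Direct substitution gives $\alpha(1/Q_{\phi_+})=\alpha(Q_{\tilde\phi})\ge\pi/4$. Hence $\Gamma\ge2(\pi/4)^2=\pi^2/8$.

**The endpoints.** First let targets always score $1$, and let non-targets score $0$ with probability $\varepsilon$ and $1$ otherwise. Then $X=1-\varepsilon$, $\Upsilon=1$ and $b=\varepsilon$. As $\varepsilon\to0$ we have $\varepsilon\zeta\to1$ in $L^2$, so $\Gamma\to2$.

Next let non-targets always score $0$, and let targets score $1$ with probability $\varepsilon$ and $0$ otherwise. Then $X=0$ with probability $\varepsilon$ and $X=1/(1-\varepsilon)$ otherwise, so $b=\varepsilon$. As $\varepsilon\to0$, we have $\Upsilon\Rightarrow1/U$ and $\varepsilon\zeta\Rightarrow1/U-1$, where $U$ is uniform on $(0,1)$. Conditional Jensen gives $\mathbb E(\varepsilon\zeta)^{3/4}\le\mathbb E\Upsilon^{3/4}\le4$, so the square roots are uniformly integrable. Therefore
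$$\Gamma\to2\left(\frac{\int_0^1\sqrt{(1-u)/u}\,du}{\int_0^1u^{-1/2}\,du}\right)^2=\frac{\pi^2}8 .\qquad∎$$
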